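# Which Hessian Blocks Accelerate Stochastic Min-Max Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hessian-corrected momentum finds an $\varepsilon$-stationary point of a nonconvex Polyak–Łojasiewicz (PL) minimax problem with $\mathcal O(\varepsilon^{-3})$ samples. It uses four stochastic Hessian-vector products: two with the diagonal blocks of the Hessian, and two with the cross blocks that couple the players. We study all sixteen subsets of these products and show that they fall into three classes. The cross blocks are not needed for the exponent $3$: the diagonal blocks alone give complexity $\mathcal O(\sqrt d\,\varepsilon^{-3})$ in dimension $d$, even without a Lipschitz Hessian. With a Lipschitz Hessian and either cross product missing, this rate is optimal for $\log^2(1/\varepsilon)\lesssim d\le\varepsilon^{-2/3}$, and the complexity becomes $\Theta(\varepsilon^{-7/2})$ for $d\ge\varepsilon^{-2}$. If a diagonal product is missing, the complexity is $\Theta(\varepsilon^{-7/2})$ already in polylogarithmic dimension, the same as with gradients alone. The lower bounds hold for all randomized algorithms and for strongly concave inner problems.

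**Index Terms**—Stochastic minimax optimization, Hessian-vector product, block-diagonal Hessian, oracle complexity, lower bounds.

## I. Introduction

Consider the stochastic minimax problem
$$\min_{x\in\mathbb R^{M_1}}\ \max_{y\in\mathbb R^{M_2}}\ J(x,y),\tag{1}$$
where the risk $J$ is nonconvex in $x$ and strongly concave or PL in $y$. Suppose that each sample provides a noisy gradient $g$ and a noisy Hessian $H$ at a single point. Cai, Alghunaim and Sayed [1] solve (1) with $\mathcal O(\varepsilon^{-3})$ samples by means of the recursions
$$\begin{aligned}m_{x,i}&=(1-\beta)\big[m_{x,i-1}+H_{xx}(x_i-x_{i-1})+H_{xy}(y_i-y_{i-1})\big]+\beta g_x,\\ m_{y,i}&=(1-\beta)\big[m_{y,i-1}+H_{yx}(x_i-x_{i-1})+H_{yy}(y_i-y_{i-1})\big]+\beta g_y.\end{aligned}\tag{2}$$

A player can form its diagonal product by differentiating twice in its own variables. A cross product requires differentiation through the models of both players. The cross terms are the feature that distinguishes (2) from two separate minimization updates, and [1] justifies them by a Taylor expansion. That argument shows that one particular recursion is inaccurate without them. It does not tell us what other algorithms can do.

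### A. Related works

For nonconvex minimization with stochastic gradients of bounded variance, the optimal complexity is $\Theta(\varepsilon^{-4})$ [2]. A Lipschitz Hessian permits $\mathcal O(\varepsilon^{-7/2})$ [3]. Stochastic Hessian-vector products permit $\mathcal O(\varepsilon^{-3})$ [4], [5], and [4] gives a matching lower bound for zero-respecting algorithms.

For nonconvex strongly-concave problems, $\mathcal O(\varepsilon^{-3})$ is also attainable when a smooth sample can be evaluated at two points [6]. Recent lower bounds identify the dependence on the condition number for first-order oracles [7], [8], [9]. Those of [7], [8] concern zero-respecting algorithms in dimension polynomial in $1/\varepsilon$, while [9] covers randomized algorithms in a dimension that may grow with the budget. Lower bounds in low dimension are posed as an open problem in [7]. The case of exact, full Hessians is treated in [10].

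All these works use either the whole Hessian or none of it. This leaves the following question.

**Q1:** *Which of the four products in (2) does an algorithm need in order to reach the rate $\varepsilon^{-3}$, and what does the loss of each one cost?*

Our proofs borrow several tools. The upper bound uses spherical smoothing [11], Hessians sampled along a segment [12], nested gradient estimators [13], the extrapolation idea of [3], and the telescoping identity behind Marchaud's inequality [14]. The lower bound uses chains with Bernoulli noise [2], [15], the idea of hiding a long descent path in few dimensions [16], [17], and a variant of the quadratic lifting in [7].

### B. Contributions

**Table I.** Optimal complexity under a Lipschitz Hessian, for $M_1=M_2=d$ and fixed problem constants.

| Products available | $C\log^2(1/\varepsilon)\le d\le\varepsilon^{-2/3}$ | $d\ge\varepsilon^{-2}$ |
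|---|---|---|
| All four | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-3})$ |
| Both diagonal, at most one cross | $\Theta(\sqrt d\,\varepsilon^{-3})$ | $\Theta(\varepsilon^{-7/2})$ |
| At most one diagonal | $\Theta(\varepsilon^{-7/2})$ | $\Theta(\varepsilon^{-7/2})$ |

The upper bound in the first row is the result of [1]. We add the following.

1) We estimate the coupling between the players without bias and without any cross product. This gives the rate $\mathcal O(\sqrt d\,\varepsilon^{-3})$. To our knowledge, diagonal blocks alone were not previously known to give any speedup.

2) We prove all the lower bounds in Table I, for arbitrary randomized algorithms. In particular, the factor $\sqrt d$ is sharp. Moreover, a dimension-free improvement over gradients alone is possible *if and only if* all four products are available.

3) For this purpose we construct a chain of arbitrary length in polylogarithmic dimension, whose smoothness constants do not grow with its length.

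The first and last rows also hold for $\varepsilon^{-2/3}<d<\varepsilon^{-2}$. We do not determine the middle row in that window, where our bounds differ by a factor of at most $\varepsilon^{-1/8}$. We also do not optimize the dependence on the condition number.

*Notation and preliminary assumptions:* We write $z=(x,y)$, $M=M_1+M_2$ and $d=\min\{M_1,M_2\}$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. Fix a set $\mathcal B\subseteq\{xx,xy,yx,yy\}$.

**Assumption 1 (Block oracle).** A query consists of a point $z$ and a direction $h=(h_x,h_y)$. Using fresh randomness, the oracle draws a vector $g$ and a symmetric matrix $H$ whose joint law depends only on $z$, with
$$\mathbb Eg=\nabla J(z),\quad \mathbb E\|g-\nabla J(z)\|^2\le\sigma^2,\quad \mathbb EH=\nabla^2J(z),\quad\mathbb E\|H-\nabla^2J(z)\|^2\le\sigma_h^2 .$$
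It returns $g$ and the products $H_{ab}h_b$ for $ab\in\mathcal B$.

These are the moment conditions of [1]. As in [4], $g$ and $H$ need not be derivatives of a common loss, and our hard oracles use this freedom. A sample is used at one point only, as in (2). Otherwise, finite differences of a smooth loss would recover every block.

## II. Algorithm Development

### A. Recovering the coupling from the diagonal blocks

Define the first and second differences of the gradient by
$$D_h(z)=\nabla J(z+h)-\nabla J(z),\qquad D^2_h(z)=\nabla J(z+2h)-2\nabla J(z+h)+\nabla J(z).$$
Bias correction requires an estimate of $D_h$ whose noise is small when $h$ is short. For a move $h=(0,e)$ of the maximizer, the $x$-component of $D_h$ is approximately $\nabla^2_{xy}J\,e$. The diagonal blocks cannot determine it, since they vanish on bilinear functions. They do determine $D_h^2$.

To see this, let
$$\Phi(x')=J(x',y+2e)-2J(x',y+e)+J(x',y),$$
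so that the $x$-component of $D^2_h(z)$ is $\nabla\Phi(x)$. The *Hessian* of $\Phi$ is a combination of three $xx$ blocks. Its *value* is an average of $yy$ blocks:
$$\Phi(x')=\mathbb E\ e^\top\nabla^2_{yy}J\big(x',y+(s+s')e\big)\,e,\tag{3}$$
where $s,s'$ are independent and uniform on $[0,1]$.

Values and Hessians together determine the gradient. Let $w$ be uniform on the unit sphere of $\mathbb R^{M_1}$, and let $w'$ be uniform in the unit ball, independently. For every $\eta>0$,
$$\nabla\Phi(x)=\frac{M_1}{\eta}\,\mathbb E\big[\Phi(x+\eta w)\,w\big]-\eta\,\mathbb E\big[\nabla^2\Phi(x+s\eta w')\,w'\big].\tag{4}$$
When sampled, the two terms have sizes proportional to $M_1\|e\|^2/\eta$ and $\eta$. The choice $\eta=\sqrt{M_1}\|e\|$ balances them. Moves of the minimizer are handled symmetrically.

Finally, iterating $D_{2h}=2D_h+D^2_h$ gives, for every integer $n\ge0$,
$$D_h=2^{-n}D_{2^nh}-\sum_{k=0}^{n-1}2^{-k-1}D^2_{2^kh}.\tag{5}$$
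The first term is estimated by two ordinary stochastic gradients, and their noise is damped by $2^{-n}$.

### B. Block corrected method

Let $L$ and $L_h$ be the Lipschitz constants of $\nabla J$ and $\nabla^2J$, and let $\kappa$ be the condition number defined in Section III. Put $\bar L=L+\sigma_h$ and
$$\pi_{\mathcal B}=\begin{cases}1,&\text{all four products are available},\\ \sqrt M,&xx,yy\in\mathcal B\text{ and a cross product is missing},\\ \infty,&\text{a diagonal product is missing}.\end{cases}$$
For a tolerance $\delta>0$, set
$$\mu=\delta/L,\qquad R=\max\big\{\mu,\ \sqrt{\delta/L_h},\ \sigma/(\pi_{\mathcal B}\bar L)\big\}.\tag{6}$$
If $R=\mu$, no correction will be needed. Otherwise, for $\|h\|\le r\le R$, define an estimator $\mathrm{Corr}(z,h,r)$ of $D_h(z)$ by the first rule that applies.

- **(a)** If $R=\sigma/(\pi_{\mathcal B}\bar L)$ and all four products are available, return $Hh$, queried at a uniform point of the segment $[z,z+h]$.
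- **(b)** If $R=\sigma/(\pi_{\mathcal B}\bar L)$ and a cross product is missing, split $h$ into an $x$-move followed by a $y$-move. Apply (5) to each move with $n=\lceil\log_2(R/r)\rceil$. Sample all terms independently, using Lemma 1 for the second differences.
- **(c)** If $R=\sqrt{\delta/L_h}$, return $(r/R)(g'-g)$, where $g'$ is queried at $z+(R/r)h$ and $g$ at $z$.

The corrections are applied at dyadic lags. This keeps the logarithm in rule (b) out of the final complexity.

**Algorithm 1 (Block corrected method).**

*Initialize:* $z_0$, $\mu_y=\mu/2$, $\mu_x=\mu_y/(3\kappa)$ and $K=\lfloor\log_2(R/\mu)\rfloor$. For $i=0,\dots,T-1$:

1. If $2^K$ divides $i$, let $m_i$ be the mean of $\lceil\sigma^2/\delta^2\rceil$ stochastic gradients at $z_i$.
2. Otherwise, let $2^k$ be the largest power of two dividing $i$, and put $i'=i-2^k$ and $r_k=2^k\mu$. Let $m_i$ be $m_{i'}$ plus the mean of $\lceil(\sigma^2/\delta^2)(r_k/R)^{3/2}\rceil$ independent copies of $\mathrm{Corr}(z_{i'},z_i-z_{i'},r_k)$.
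3. With the convention $0/0=0$, set
$$x_{i+1}=x_i-\mu_x\frac{m_{x,i}}{\|m_{x,i}\|},\qquad y_{i+1}=y_i+\mu_y\frac{m_{y,i}}{\|m_{y,i}\|}.$$

*Output:* a uniformly random one of $x_0,\dots,x_{T-1}$.

Step 3 is the normalized two-time-scale step of [1]. Unlike the methods of [1], Algorithm 1 uses minibatches.

## III. Convergence Analysis

### A. Assumptions

**Assumption 2 (Lipschitz condition).** The risk is twice continuously differentiable, $\nabla J$ is $L$-Lipschitz, and $\nabla^2J$ is $L_h$-Lipschitz. We allow $L_h=\infty$, which removes the last requirement.

**Assumption 3 (Nonconvex-PL).** The maximum $P(x)=\max_yJ(x,y)$ is attained. For some $0<\nu\le L$,
$$\|\nabla_yJ(x,y)\|^2\ge2\nu\big(P(x)-J(x,y)\big)\quad\text{for all }x,y.$$
We write $\kappa=L/\nu$. Strong concavity with parameter $\nu$ implies this condition.

**Assumption 4 (Initial gap).** $\big(P(x_0)-\inf P\big)+\big(P(x_0)-J(x_0,y_0)\big)\le\Delta$.

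### B. Convergence Metrics

Let $N_{\mathcal B}(\varepsilon)$ be the least number of queries with which some randomized algorithm guarantees
$$\mathbb E\|\nabla P(\hat x)\|\le\varepsilon$$
for every risk and oracle satisfying Assumptions 1–4 in dimensions $M_1,M_2$. The algorithm knows all the parameters. It may query anywhere and compute without limit between queries.

### C. Main Results

**Theorem 1 (Upper bound).** Let Assumptions 1–4 hold. With $\delta=c\varepsilon/\kappa$ and $T=\lceil L\Delta/\delta^2\rceil$, Algorithm 1 satisfies $\frac1T\sum_{i<T}\mathbb E\|\nabla P(x_i)\|\le\varepsilon$. Its number of queries is at most
$$C\left[1+\frac{\kappa^2(L\Delta+\sigma^2)}{\varepsilon^2}+\frac{\kappa^3\Delta\sigma}{\varepsilon^3}\min\Big\{\pi_{\mathcal B}\bar L,\ \sigma\sqrt{\frac{\kappa L_h}{\varepsilon}},\ \frac{\sigma\kappa L}{\varepsilon}\Big\}\right].\tag{7}$$

For the lower bound, put $r_{\rm g}=\max\{\varepsilon/L,\sqrt{\varepsilon/L_h}\}$ and $r_{\rm h}=\sigma/\sigma_h$. In the three cases that define $\pi_{\mathcal B}$, in the same order, let
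$$r_{\mathcal B}=\begin{cases}\max\{r_{\rm g},r_{\rm h}\},\\[2pt] \max\Big\{r_{\rm g},\ \dfrac{r_{\rm h}}{\sqrt d},\ \Big(\dfrac{\varepsilon r_{\rm h}^2}{L\sqrt d}\Big)^{1/3},\ \Big(\dfrac{\varepsilon r_{\rm h}^2}{L_h\sqrt d}\Big)^{1/4}\Big\},\\[6pt] r_{\rm g}.\end{cases}\tag{8}$$

**Theorem 2 (Lower bound).** Fix $L,\Delta,\sigma,\sigma_h>0$, $L_h\in(0,\infty]$ and $\kappa\ge8$. There is $\varepsilon_0>0$, depending only on these parameters, such that for all $\varepsilon\le\varepsilon_0$, all $d\ge C\log^2(1/\varepsilon)$ and all $\mathcal B$,
$$N_{\mathcal B}(\varepsilon)\ge\frac{c\,\Delta\sigma^2}{\varepsilon^3\,r_{\mathcal B}}.$$
The hard risks are strongly concave in $y$. The bound remains valid if the available diagonal blocks are returned as full matrices.

Comparing (7) with (8) gives Table I and its counterpart without a Lipschitz Hessian.

**Corollary 1 (Classification).** In the setting of Theorem 2, let $M_1=M_2=d$. Put $\Lambda=\varepsilon^{-1/2}$ if $L_h<\infty$, and $\Lambda=\varepsilon^{-1}$ if $L_h=\infty$. The following hold with constants independent of $d$ and $\varepsilon$.

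1. With all four products, $N_{\mathcal B}=\Theta(\varepsilon^{-3})$.
2. If a diagonal product is missing, $N_{\mathcal B}=\Theta(\Lambda\varepsilon^{-3})$.
3. Otherwise, $N_{\mathcal B}=\mathcal O(\min\{\sqrt d,\Lambda\}\,\varepsilon^{-3})$. When $L_h<\infty$, this is tight for $d\le\varepsilon^{-2/3}$ and for $d\ge\varepsilon^{-2}$. When $L_h=\infty$, it is tight for $d\le\varepsilon^{-1}$ and for $d\ge\varepsilon^{-4}$.

Indeed, in case 3 the quantity $1/r_{\mathcal B}$ has order $\min\{\sqrt d,\ d^{1/8}\varepsilon^{-1/4},\ \varepsilon^{-1/2}\}$ when $L_h<\infty$. It has order $\min\{\sqrt d,\ d^{1/6}\varepsilon^{-1/3},\ \varepsilon^{-1}\}$ when $L_h=\infty$.

**Remark 1.** In the range where the factor $\sqrt d$ is tight, the lower bound is $c\sqrt d\,\Delta\sigma\sigma_h\varepsilon^{-3}$. For bounded $\kappa$ and $\sigma_h\ge L$, it therefore matches (7) in $\Delta$, $\sigma$ and $\sigma_h$ as well.

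### D. Proof Outline

Theorem 1 follows by showing that $m_i$ tracks the gradient to accuracy $\mathcal O(\delta)$, at a sampling cost of order $\sigma^2/\delta^2$ per distance $R$ travelled (Appendices A and C).

For Theorem 2, we hide a long sequence of random vectors, called keys, in one space. Reaching a stationary point requires learning the keys in order. Progress is stored in a smooth binary counter whose digits are protected by further random vectors. This keeps the dimension polylogarithmic.

An unknown key $u$ enters the objective through a term $\Psi(q)\beta(v)\langle u,v\rangle$, where $q$ is the counter and $\beta$ is a wide cutoff. We give $q$ and $v$ to different players. The missing cross product is then the only one that returns a sizeable multiple of the vector $u$. The others return either a weak signal or a single scalar measurement of $u$ (Appendices B and D).

## IV. Conclusion

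The diagonal and cross blocks of the Hessian play different roles in stochastic minimax optimization. The diagonal blocks decide whether the exponent $3$ is attainable. The cross blocks decide whether it is attainable without a dimension factor, and in moderate dimension that factor is exactly of order $\sqrt d$. The intermediate dimensions in Corollary 1, and the optimal dependence on $\kappa$ for each set of blocks, remain open.

## Appendix A. Basic Lemmas for the Gradient Estimator

**Lemma 1.** Suppose that $xx,yy\in\mathcal B$ and that $h$ is supported on one player. Six queries give an unbiased estimator of $D_h^2(z)$ with second moment at most $49M\bar L^2\|h\|^2$.

**Proof:** By symmetry, take $h=(0,e)\ne0$. Identity (3) is the fundamental theorem of calculus applied twice. The divergence theorem gives
$$\mathbb E\nabla\Phi(x+\eta w')=(M_1/\eta)\,\mathbb E[\Phi(x+\eta w)w].$$
Also, $\nabla\Phi(x+\eta w')-\nabla\Phi(x)=\eta\int_0^1\nabla^2\Phi(x+s\eta w')w'\,ds$. Together these prove (4).

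Take $\eta=\sqrt{M_1}\|e\|$. Sample the first term of (4) with one $yy$ product, using (3). Sample the second with three $xx$ products, weighted by $1,-2,1$. Since $\mathbb E\|H\|^2\le\bar L^2$, the root mean square of this estimator is at most
$$M_1\bar L\|e\|^2/\eta+4\eta\bar L=5\sqrt{M_1}\,\bar L\|e\|.$$
The $y$-component of $D_h^2(z)$ equals $\mathbb E[\nabla^2_{yy}J(z+(1+s)h)e-\nabla^2_{yy}J(z+sh)e]$. Two more queries estimate it with root mean square at most $2\bar L\|e\|$. ∎

**Lemma 2.** The estimator $\mathrm{Corr}(z,h,r)$ has bias at most $\delta r/R$ and variance at most
$$C\sigma^2(r/R)^2\big(1+\log(R/r)\big).$$
It uses at most two queries under rules (a) and (c), and at most $C(1+\log(R/r))$ under rule (b).

**Proof:** Rule (a) is unbiased, with second moment at most $\bar L^2r^2=\sigma^2r^2/R^2$.

Rule (b) is unbiased by (5). The first term of (5) has variance at most $2\sigma^24^{-n}\le2\sigma^2r^2/R^2$. By Lemma 1, each of the other $n$ terms has variance at most $CM\bar L^2r^2=C\sigma^2r^2/R^2$.

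Rule (c) has variance at most $2\sigma^2r^2/R^2$. Put $\lambda=R/r$ and compare both $\lambda^{-1}D_{\lambda h}$ and $D_h$ with $\nabla^2J(z)h$. The bias is at most $L_h(\lambda+1)r^2/2\le L_hRr=\delta r/R$. ∎

**Lemma 3.** Algorithm 1 satisfies $\mathbb E\|m_i-\nabla J(z_i)\|\le C\delta$ for every $i$. It uses at most $C[T+(\sigma^2/\delta^2)(1+T\mu/R)]$ queries.

**Proof:** Each step has length at most $\mu$, so $\|z_i-z_{i'}\|\le r_k\le R$. Unroll Step 2 along the binary expansion of $i$. The error in $m_i$ consists of one minibatch error from Step 1 and at most one correction error for each $k<K$.

The conditional biases sum to at most $\sum_{k<K}\delta r_k/R\le\delta$. The centered errors are orthogonal, since each is sampled after its endpoints are determined. Their total variance is at most
$$\delta^2+C\delta^2\sum_{k<K}(r_k/R)^{1/2}\big(1+\log(R/r_k)\big)\le C\delta^2.$$

Step 1 occurs at most $1+2T\mu/R$ times, and lag $2^k$ occurs at most $T\mu/r_k$ times. Before rounding the batch sizes, the corrections therefore cost at most
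$$C\,\frac{\sigma^2}{\delta^2}\,\frac{T\mu}{R}\sum_{k<K}(r_k/R)^{1/2}\big(1+\log(R/r_k)\big)\le C\,\frac{\sigma^2}{\delta^2}\,\frac{T\mu}{R}.$$
Rounding adds at most $CT$ queries under rules (a) and (c). Under rule (b) it adds at most $CT(1+\log(R/\mu))\le CTR/\mu$. In that case $R/\mu\le\sigma/\delta$, so $TR/\mu\le(\sigma^2/\delta^2)T\mu/R$. ∎

## Appendix B. Basic Lemmas for the Hard Instances

We first build a minimization problem in normalized units. Throughout, a bound on a third derivative means a Lipschitz bound on the second.

*Building blocks.* We use three radial functions. Their second and third derivatives are bounded independently of the dimension.

- The bump $\chi(\zeta)$ equals $1$ for $\|\zeta\|\le1/4$ and $0$ for $\|\zeta\|\ge1/2$. In between it equals $10t^3-15t^4+6t^5$, where $t=2-4\|\zeta\|$. It is radially nonincreasing. Since the polynomial has derivative $30t^2(1-t)^2$,
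$$\min\{\chi,1-\chi\}\le C\|\nabla\chi\|^{3/2}.\tag{9}$$
- The guide is $\phi(\zeta)=-1/(1+\|\zeta\|^2)$.
- The wall $\psi\ge0$ is radially nondecreasing and vanishes on the unit ball. Its radial derivative is at least $1$ at radii of $2$ or more.

Let $a$ be a unit vector, let $\zeta\ne0$, and let $\partial$ denote the derivative in the direction $\zeta/\|\zeta\|$. Then
$$\partial\psi(a+\zeta)\ge0,\qquad \tfrac12\partial\phi(\zeta)+\partial\psi(a+\zeta)\ge\min\{\|\zeta\|,1\}/100.\tag{10}$$
Indeed, $p=a+\zeta$ satisfies $\langle p,\zeta\rangle\ge\|p\|(\|p\|-1)$. This gives the first inequality, and it gives $\partial\psi\ge1/3$ when $\|p\|\ge2$. When $\|p\|\le2$, we have $\|\zeta\|\le3$ and hence $\partial\phi\ge\|\zeta\|/50$.

*Variables and secrets.* Take a complete binary tree of height $\ell\ge1$. The variables are $v\in\mathbb R^n$ and $q=(q_j,q_j')_{j=1}^\ell$, with $q_j,q_j'\in\mathbb R^k$. Each leaf $\alpha$ carries a *key* $u_\alpha\sim\mathcal N(0,I_n/n)$. Each internal node $\alpha$ carries two *tokens* $a_\alpha,a'_\alpha$, uniform on the unit sphere of $\mathbb R^k$. All these secrets are independent.

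Let $\mathcal E$ be the event that every key has norm in $[3/4,5/4]$. Then $\Pr(\mathcal E^c)\le2^{\ell+1}e^{-cn}$. Lemmas 4–6 are deterministic statements on $\mathcal E$.

*The function.* Let $1\le\theta\le\rho$ and $\beta(v)=\chi(v/(4\rho))$. At a leaf with key $u$, define
$$F_\alpha=-\langle u,v\rangle\,\chi\Big(\frac{\langle u,v\rangle}{4\theta}\Big)\beta(v),\qquad Z_\alpha=\chi(v-u).$$
Here $|F_\alpha|\le2\min\{\theta,\|v\|\}$, and the derivatives of orders one to three are at most $C$.

At a node $\alpha$ of height $j\ge1$, with children $\alpha0$ and $\alpha1$, put
$$w_j=2^{0.6j},\qquad\zeta=q_j/w_j-a_\alpha,\qquad\zeta'=q'_j/w_j-a'_\alpha,\qquad X=\chi(\zeta).$$
Then define
$$\begin{aligned}E_0&=F_{\alpha0}+w_jZ_{\alpha0}\,\phi(\zeta),\\ E_1&=F_{\alpha1}+w_jZ_{\alpha1}\,\phi(\zeta')-\Gamma_{j-1}-2\cdot2^{0.9j},\\ F_\alpha&=(1-X)E_0+XE_1,\qquad Z_\alpha=\chi(\zeta').\end{aligned}\tag{11}$$
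The flag $Z_\alpha$ indicates that the subtree of $\alpha$ is finished. Finishing the left subtree reveals $a_\alpha$, which switches to the right subtree. Finishing the right subtree reveals $a_\alpha'$.

It remains to choose the offsets $\Gamma_j$. At heights $j\ge2$, the vector $\nabla_vF_\alpha$ is a convex combination of those of the two children. Hence $\|\nabla_vF_\alpha\|\le C_1-1$ at all nodes, for an absolute constant $C_1$ that does not depend on the offsets. Set
$$\Gamma_0=4C_1,\qquad\Gamma_j=2\Gamma_{j-1}+3\cdot2^{0.9j},$$
so that $\Gamma_j\le C2^j$. From now on, assume $\theta\ge\theta_0:=2C_1$. Finally, let
$$U_j=\tfrac12\|v\|^2+\sum_{i=1}^jw_i\big[\psi(q_i/w_i)+\psi(q'_i/w_i)\big],\qquad f=F_{\rm root}+U_\ell .$$

**Lemma 4 (Regularity).** We have $f(0)=0$, $\|\nabla f(0)\|\le2$ and $f\ge-C2^\ell$. The second and third derivatives of $f$ are at most $C\theta$. On $\Omega=\{\|v\|\le C_1\}$, every node of height $j\ge1$ satisfies
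$$E_0-E_1\ge2^{0.9j},\qquad\|\nabla E_0\|+\|\nabla E_1\|\le C2^{0.4j}.\tag{12}$$

**Proof:** Near the origin, all bumps centered at secrets vanish. Thus $f=\frac12\|v\|^2-\langle u,v\rangle$ there, where $u$ is the leftmost key.

On $\Omega$, each leaf function equals $-\langle u,v\rangle$. Induction using $-1\le\phi\le0$ and $w_j\le2^{0.9j}$ gives $2C_1-\Gamma_j\le F_\alpha\le2C_1$ on $\Omega$ at height $j$. This implies the first part of (12). The same induction shows that, everywhere, $F_\alpha$ differs by at most $C2^j$ from a convex combination of leaf functions. Therefore $f\ge\frac12\|v\|^2-2\|v\|-C2^\ell$.

Let $A_{j,i}$ be the supremum of the norm of the $i$-th derivative of $F_\alpha$ over nodes of height $j$. We have $A_{j,0}\le C\theta2^j$. The $i$-th derivative of $X$ is at most $Cw_j^{-i}$, and those of the guide terms in (11) are at most $Cw_j^{1-i}$. Since the weights $1-X$ and $X$ sum to one, the product rule gives
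$$A_{j,i}\le A_{j-1,i}+C2^jw_j^{-i}+C\sum_{l<i}A_{j-1,l}\,w_j^{\,l-i},\qquad i=1,2,3.$$
Taking $i=1,2,3$ in turn, the increments are at most $C\theta2^{0.4j}$, $C\theta2^{-0.2j}$ and $C\theta2^{-0.6j}$. Hence $A_{j,1}\le C\theta2^{0.4j}$ and $A_{j,2},A_{j,3}\le C\theta$.

On $\Omega$ we have $|F_\alpha|\le C2^j$, so the factor $\theta$ can be dropped there. This proves the rest of (12). The function $U_\ell$ is a sum over disjoint groups of variables, so its second and third derivatives are at most $C$. ∎

**Lemma 5 (Stationary points).** There is an absolute constant $\gamma>0$ such that $\|\nabla f\|\le\gamma$ implies $Z_{\rm root}=1$.

**Proof:** Take $\gamma\le1/800$. Since $\nabla_vf=v+\nabla_vF_{\rm root}$, the point lies in $\Omega$. Put $\gamma_j=\gamma(1+2^{-j/20})$. We prove by induction that, for every node $\alpha$ of height $j$, every $\lambda\ge0$ and every point of $\Omega$,
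$$\|\nabla(F_\alpha+U_j-\lambda Z_\alpha)\|\le\gamma_j\quad\Longrightarrow\quad Z_\alpha=1.\tag{13}$$

At a leaf, the gradient is $v-u-\lambda\nabla\chi(v-u)$. Its norm is at least $\|v-u\|$. Thus $\|v-u\|\le2\gamma\le1/4$, and (13) holds.

Let $j\ge1$. If $\zeta\neq0$, the derivative in $q_j$ along $\zeta/\|\zeta\|$ is
$$(1-X)Z_{\alpha0}\,\partial\phi(\zeta)+\frac{\|\nabla\chi(\zeta)\|}{w_j}(E_0-E_1)+\partial\psi(a_\alpha+\zeta).\tag{14}$$
All three terms are nonnegative by (10) and (12), and their sum is at most $2\gamma$. Hence $\|\nabla\chi(\zeta)\|\le2\gamma\,2^{-0.3j}$, which also holds when $\zeta=0$. By (9), there is $b\in\{0,1\}$ with
$$|X-b|\le\min\{1/2,\ C\gamma^{3/2}2^{-0.45j}\}.$$

Now freeze $q_j,q_j'$ and consider the gradient in the remaining variables. By (12), the gradient of $E_b+U_{j-1}$ has norm at most
$$\gamma_j+C\gamma^{3/2}2^{-0.45j}2^{0.4j}.$$
This is at most $\gamma_{j-1}$ when $\gamma$ is a sufficiently small absolute constant. Up to an additive constant, $E_b=F_{\alpha b}-\lambda'Z_{\alpha b}$, where $\lambda'\ge0$ because $\phi\le0$. The induction hypothesis therefore gives $Z_{\alpha b}=1$.

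Suppose that $b=0$. Then $(1-X)Z_{\alpha0}\ge1/2$, so (10) and (14) give $\|\zeta\|\le200\gamma\le1/4$. This means $X=1$, a contradiction. Hence $b=1$ and $XZ_{\alpha1}\ge1/2$.

If $\zeta'\ne0$, the derivative in $q_j'$ along $\zeta'/\|\zeta'\|$ is
$$XZ_{\alpha1}\,\partial\phi(\zeta')+\lambda\|\nabla\chi(\zeta')\|/w_j+\partial\psi(a_\alpha'+\zeta').$$
By (10), $\|\zeta'\|\le1/4$, so $Z_\alpha=1$. This proves (13). Apply it at the root with $\lambda=0$. ∎

Order the secrets recursively: those of the left subtree, then $a_\alpha$, then those of the right subtree, then $a_\alpha'$. There are fewer than $3\cdot2^\ell$ secrets, and $a'_{\rm root}$ is the last.

A point *touches* a token if the corresponding $\zeta$ or $\zeta'$ has norm at most $1/2$. It touches a key $u$ if $v\ne0$ and
$$|\langle u,v/\|v\|\rangle|\ge\theta/(2\rho).$$
Let $\iota(q,v)$ be the largest index touched, or $0$ if there is none.

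**Lemma 6 (Chain property).** For each $i$ there is a function $f^{(i)}$, depending only on the first $i+1$ secrets, that agrees with $f$ near every point with $\iota\le i$. If secret $i+1$ is a key $u$, then
$$f^{(i)}=f_0^{(i)}+S,\qquad S(q,v)=-\Psi(q)\,\beta(v)\,\langle u,v\rangle.\tag{15}$$
Here $f_0^{(i)}$ and $\Psi$ depend only on the first $i$ secrets, and $|\Psi|,\|\nabla\Psi\|,\|\nabla^2\Psi\|\le C$.

**Proof:** Obtain $f^{(i)}$ from $f$ by making two replacements for each secret of index greater than $i$. Replace the bump centered at that secret by $0$. If the secret is a key $u$, also replace $\chi(\langle u,v\rangle/(4\theta))$ by $1$.

These replacements do not change $f$ near a point that does not touch the secret. This is immediate for tokens. For an untouched key, $\|v-u\|^2\ge\frac9{16}-\frac14>\frac14$. Moreover, either $\|v\|>2\rho$, in which case $\beta$ vanishes nearby, or $|\langle u,v\rangle|<\theta$.

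After the replacements, a token of index greater than $i$ occurs only in its guide, and such a key occurs only in its leaf function. Except for the first key, each of these terms is multiplied by the bump of the preceding secret:

- For $a_\alpha$, this factor is $Z_{\alpha0}$.
- For $a'_\alpha$, it is $Z_{\alpha1}$.
- For a key, it is the switch $X$ of the lowest ancestor that has this leaf in its right subtree.

Hence all secrets of index at least $i+2$ disappear.

Finally, $\Psi$ is the product of the weights $X$ or $1-X$ along the path to the leaf, after the replacements. Its derivative bounds follow from $\sum_jw_j^{-1}\le C$. ∎

For a noise level $\tilde\sigma$, we consider three types of unbiased oracle for $f$. Each returns a gradient with variance at most $\tilde\sigma^2$.

- **Type I** returns the full Hessian, with variance at most $\tilde\sigma^2$. Here $\theta=\rho=\theta_0$.
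- **Type II** draws a Hessian with variance at most $\tilde\sigma^2/\rho^2$. It returns $H_{qq}$, $H_{vv}$ and one product $H_{qv}h_v$. Here $\max\{\theta_0,\rho^2/\sqrt n\}\le\theta\le\rho$.
- **Type III** returns no Hessian information. Here $\theta=\rho=\theta_0$.

**Lemma 7 (Query bound).** Let $\tilde\sigma\ge C$. For each type there is an oracle, valid on $\mathcal E$, with the following property. If an algorithm makes $N\le c\tilde\sigma^22^\ell$ queries and outputs $(\hat q,\hat v)$, then
$$\Pr\big(\mathcal E\text{ and }\|\nabla f(\hat q,\hat v)\|>\gamma\big)\ge\frac23-C(N+1)2^\ell\big(e^{-ck}+e^{-cn\theta^2/\rho^2}\big).\tag{16}$$

**Proof:** *Step 1: the oracles.* At a point with $\iota=i$, the oracle uses the derivatives of $f^{(i)}$. They are exact unless secret $i+1$ is a key $u$. In that case we randomize the derivatives of $S$ in (15). Draw a coin $\xi\sim\mathrm{Bernoulli}(p)$, where $p=C_2/\tilde\sigma^2$ and $C_2$ is a large absolute constant.

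For Types I and III, multiply the returned derivatives of $S$ by $\xi/p$. They have norm at most $C$, so the variance bounds hold.

For Type II, note that $\|\nabla_vS\|\le C$ and $\|\nabla^2_{vv}S\|\le C/\rho$. Multiply these two derivatives by $\xi/p$. The remaining ones are
$$\nabla_qS=-\beta\langle u,v\rangle\nabla\Psi,\qquad\nabla^2_{qq}S=-\beta\langle u,v\rangle\nabla^2\Psi,\qquad\nabla^2_{qv}S=-\nabla\Psi\,\big(\beta u+\langle u,v\rangle\nabla\beta\big)^{\!\top},$$
together with the transpose of the last. In these expressions, replace $u$ by $u+\tau G$, where $G\sim\mathcal N(0,I_n)$ is fresh and
$$\tau=c_2\tilde\sigma/(\rho\sqrt n).$$
The support of $\beta$ has radius $2\rho$. The added noise therefore has root mean square at most $C\tau\rho$ in the gradient and $C\tau(\rho+\sqrt n)$ in the Hessian. The conditions of Type II imply $\rho\le\sqrt n$, so the variance bounds hold for a small absolute $c_2$.

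When $\xi=0$, a Type I or III answer does not involve $u$. A Type II answer involves $u$ only through $\langle u+\tau G,v\rangle$ and $\langle u+\tau G,h_v\rangle$. It is thus determined by two measurements of $u$ along orthonormal directions, with independent $\mathcal N(0,\tau^2)$ errors.

*Step 2: an ideal run.* Fix the algorithm's internal randomness. We define a run with one phase per key, continuing with dummy queries after the algorithm stops. When the phase of a key $u$ begins, all earlier secrets are disclosed. Queries are answered as in Step 1, except that $\iota$ is computed from the disclosed secrets only. Whenever a query involves the current key, its coin and, for Type II, its two measurements are added to the history.

Until one of these coins equals $1$, the conditional law of $u$ given the history is Gaussian. Write $\bar u$ for its mean and $\Sigma\preceq I_n/n$ for its covariance. For Types I and III, $\bar u=0$. The phase ends when such a coin equals $1$, or when $\|\bar u\|>\theta/(4\rho)$, or after $t=\lfloor c_3\tilde\sigma^2\rfloor$ queries. Secrets after the current key keep their prior law.

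*Step 3: most phases are long.* The posterior mean $\bar u$ is a martingale starting at $0$. A measurement along a unit vector $e$ changes it by an increment with conditional second moment
$$\frac{\|\Sigma e\|^2}{e^\top\Sigma e+\tau^2}\le\frac1{n^2\tau^2}.$$
By Doob's inequality, the probability that $\|\bar u\|$ exceeds $\theta/(4\rho)$ during a phase is at most
$$\frac{16\rho^2}{\theta^2}\cdot\frac{2t}{n^2\tau^2}=\frac{32\,t}{c_2^2\tilde\sigma^2}\cdot\frac{\rho^4}{\theta^2n}\le\frac{32c_3}{c_2^2}.$$
The probability that a coin equals $1$ is at most $tp\le c_3C_2$. Choose $c_3$ so that both bounds are at most $1/8$.

The expected number of phases shorter than $t$ is then at most $2^\ell/4$. By Markov's inequality, with probability at least $2/3$, more than $2^\ell/4$ phases have full length. On this event, $N\le t2^\ell/4$ queries do not complete the phases, and $a'_{\rm root}$ is still undisclosed at the time of the output.

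*Step 4: comparison with the real run.* Treat the output as query $N+1$. In the ideal run, condition on the history before a query. The query touches a given undisclosed token only if that token lies in a fixed spherical cap of angular radius $\pi/6$. This has probability at most $e^{-ck}$.

Every undisclosed key has conditional mean of norm at most $\theta/(4\rho)$ and covariance at most $I_n/n$. By the Gaussian tail bound, it is touched with probability at most $2e^{-n\theta^2/(32\rho^2)}$.

Take a union bound over queries and secrets, and add $\Pr(\mathcal E^c)$. Except with the probability subtracted in (16), $\mathcal E$ holds and no undisclosed secret is touched. Coupled through the same noise, the real and ideal runs then coincide. On the event of Step 3 the output does not touch $a'_{\rm root}$, so $Z_{\rm root}=0$ there. Lemma 5 completes the proof. ∎

## Appendix C. Proof of Theorem 1

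We use two standard consequences of Assumptions 2 and 3. First, $\nabla P$ is $2\kappa L$-Lipschitz, and $\nabla P(x)=\nabla_xJ(x,y^o)$ for every maximizer $y^o$ [18, Lemma A.5]. Second, the distance from $y$ to the set of maximizers is at most $\|\nabla_yJ(x,y)\|/\nu$ [19, Theorem 2]. Therefore
$$\|\nabla P(x)-\nabla_xJ(x,y)\|\le\kappa\|\nabla_yJ(x,y)\|.\tag{17}$$

Let $V=2P-J$, so that $V\ge\inf P$ and $V(z_0)-\inf P\le\Delta$. Write $e_i=\|m_i-\nabla J(z_i)\|$ and $b_i=\|\nabla_yJ(z_i)\|$. For any vectors $a$ and $m$,
$$\langle a,m/\|m\|\rangle\ge\|a\|-2\|m-a\|.$$
We have $\nabla_xV=\nabla P+(\nabla P-\nabla_xJ)$ and $\nabla_yV=-\nabla_yJ$. Smoothness and (17) thus give
$$V(z_{i+1})\le V(z_i)-\mu_x\big(\|\nabla P(x_i)\|-2e_i-3\kappa b_i\big)-\mu_y(b_i-2e_i)+L\mu^2.$$
The terms in $b_i$ cancel because $3\kappa\mu_x=\mu_y$. Summing over $i$ and applying Lemma 3, we obtain
$$\frac1T\sum_{i<T}\mathbb E\|\nabla P(x_i)\|\le\frac{6\kappa\Delta}{\mu T}+C\kappa\delta+6\kappa L\mu\le C\kappa\delta\le\varepsilon .$$

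Since $T\mu\le\Delta/\delta+\mu$ and $\mu\le R$, Lemma 3 bounds the number of queries by
$$C\Big[1+\frac{L\Delta+\sigma^2}{\delta^2}+\frac{\Delta\sigma^2}{\delta^3R}\Big].$$
Substituting (6) gives (7). ∎

## Appendix D. Proof of Theorem 2

*Scaling.* Put $A=4\varepsilon/\gamma$ and $r=C_3r_{\mathcal B}$, where $C_3$ is a large absolute constant. Let $2^\ell$ be the largest power of two not exceeding $c\Delta/(Ar)$. For small $\varepsilon$ we have $2\le2^\ell\le\varepsilon^{-3}$. Let $n=\lfloor d/2\rfloor$ and $k=\lceil C\log(1/\varepsilon)\rceil$. The hypothesis on $d$ ensures $n+2\ell k\le d$.

In the first and third cases of (8), take $\theta=\rho=\theta_0$. In the second case, take
$$\rho=r_{\rm h}/r,\qquad\theta=\max\{\theta_0,\rho^2/\sqrt n\}.$$
By (8), $\rho\le\sqrt d/C_3\le\sqrt n$. Also $\rho^2/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$, uniformly over the admissible $d$. Hence $\theta\le\rho$ for small $\varepsilon$.

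Define $\bar f(\cdot)=Ar\,f(\cdot/r)$. By Lemma 4, its gradient and Hessian have Lipschitz constants at most $CA\theta/r$ and $CA\theta/r^2$. For large $C_3$, these are at most $L/8$ and $L_h$. When $\theta=\theta_0$, this follows from $r\ge C_3r_{\rm g}$. When $\theta=r_{\rm h}^2/(r^2\sqrt n)$, it follows from the last two entries in the middle line of (8).

*Lifting.* Split the variables of $\bar f$ into two groups $(a,b)$, using the first row that applies.

| Missing product | $a$ | $b$ | Oracle type |
|---|---|---|---|
| $xx$ | $(q,v)$ | empty | III |
| $yy$ | empty | $(q,v)$ | III |
| $xy$ | $v$ | $q$ | II |
| $yx$ | $q$ | $v$ | II |
| none | $(q,v)$ | empty | I |

With $x=(a,b)$ and $z_0=0$, set
$$J(x,y)=\bar f(a,y)-\frac L8\|y-b\|^2.$$
Unused coordinates of $x$ do not enter $J$, and each unused coordinate $y_i$ contributes $-Ly_i^2/8$. Then $J$ satisfies Assumption 2. It is $(L/8)$-strongly concave in $y$, so Assumption 3 holds because $\kappa\ge8$.

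We have $P\ge\bar f\ge-CAr2^\ell$, $J(0)=0$ and $P(0)\le4\|\nabla\bar f(0)\|^2/L\le16A^2/L$. Assumption 4 therefore holds for small $\varepsilon$.

Let $y^o$ be the maximizer at $x=(a,b)$. Its optimality condition gives $y^o-b=(4/L)\nabla_b\bar f(a,y^o)$, and hence $\nabla P(x)=\nabla\bar f(a,y^o)$. Since $\nabla\bar f$ is $(L/8)$-Lipschitz,
$$\|\nabla\bar f(a,b)\|\le\tfrac32\|\nabla P(x)\|.\tag{18}$$

*The oracle.* Answer a query to $J$ with the exact derivatives of the quadratic terms and the rescaled oracle of Lemma 7 at $(a,y)$, taking $\tilde\sigma=\sigma/A$. Gradients scale by $A$ and Hessians by $A/r$. The gradient variance is at most $\sigma^2$.

For Type I, the Hessian variance is at most $\sigma^2/r^2\le\sigma_h^2$. For Type II, it is at most $\sigma^2/(r\rho)^2=\sigma_h^2$, and the withheld product $H_{vq}h_q$ enters only the missing product of $J$. For Type III, let $H$ be the exact Hessian, whose only nonconstant block is the missing one. Thus Assumption 1 holds in every case. Each query to $J$ can be simulated by one query to $f$, even if the available diagonal blocks are returned in full.

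*Conclusion.* Suppose that an algorithm makes $N\le c\tilde\sigma^22^\ell$ queries. Then $(N+1)2^\ell$ is at most a fixed power of $1/\varepsilon$. The quantity $n\theta^2/\rho^2$ equals $n$ for Types I and III, and is at least $\rho^2$ for Type II. In both cases it grows faster than $\log(1/\varepsilon)$. By the choice of $k$, the right-hand side of (16) is at least $1/2$ for small $\varepsilon$.

By averaging, there is a fixed choice of secrets in $\mathcal E$ for which $\|\nabla\bar f(\hat x)\|>A\gamma=4\varepsilon$ with probability at least $1/2$. By (18), $\mathbb E\|\nabla P(\hat x)\|\ge4\varepsilon/3>\varepsilon$. Therefore
$$N_{\mathcal B}(\varepsilon)\ge c\,\tilde\sigma^22^\ell\ge\frac{c\,\Delta\sigma^2}{\varepsilon^3r_{\mathcal B}}.\qquad∎$$

## References

[1] H. Cai, S. A. Alghunaim, and A. H. Sayed, "Accelerated stochastic min-max optimization based on bias-corrected momentum," arXiv:2406.13041.

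[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[3] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," *ICML*, 2020.

[4] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, "Second-order information in non-convex stochastic optimization: Power and limitations," *COLT*, 2020.

[5] H. Tran and A. Cutkosky, "Better SGD using second-order momentum," *NeurIPS*, 2022.

[6] L. Luo, H. Ye, Z. Huang, and T. Zhang, "Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems," *NeurIPS*, 2020.

[7] S. Zhang, Q. Wu, and J. Yang, "Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization," arXiv:2609.35206.

[8] J. Song and Z. Xu, "Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization," arXiv:2610.01662.

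[9] W. Wu et al., "Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization," arXiv:2610.00229.

[10] F. Zhang et al., "Matching full-Hessian oracle complexity for nonconvex–strongly-concave minimax optimization," arXiv:2610.16771.

[11] A. Flaxman, A. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

[12] Z. Shen, A. Ribeiro, H. Hassani, H. Qian, and C. Mi, "Hessian aided policy gradient," *ICML*, 2019.

[13] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," arXiv:1806.07811.

[14] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[16] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, 1993.

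[17] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," *COLT*, 2020.

[18] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn, "Solving a class of non-convex min-max games using iterative first order methods," *NeurIPS*, 2019.

[19] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.
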